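# Stable Regularizations of Quasi-Variational Problems and Connectedness of the Solution Sets

Claude

*Autonomous unpublished manuscript*

We ask when the solution map of a parametric quasi-variational problem is the intersection of nested maps that are both closed and lower semicontinuous. First, for solvable problems with continuous data on a compact convex set and a locally connected metric parameter space, we define one family of approximate solutions that has these properties whenever any family does. Then we consider variational inequalities on compact convex semialgebraic sets, perturbed by adding a constant to the operator. If the operator is continuous and semialgebraic, or of class $C^{1,1/2}$, such a family exists if and only if all the perturbed solution sets are connected. A corresponding result holds for quasi-variational problems on a polytope with semialgebraic constraint maps, when the state is also shifted. For variational inequalities in dimension at least three, the exponent $1/2$ cannot be lowered.

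*Keywords:* Quasi-variational problem, approximate solution, closed map, lower semicontinuous map, essential component

*2020 Mathematics Subject Classification:* 49J40, 49K40, 47J20, 54C60

## 1. Introduction

In a quasi-variational problem the feasible set depends on the unknown. Let $K$ be a convex subset of a Banach space and $T$ a space of parameters. Given $f:T\times K\times K\to\mathbb R$ and a set-valued map $S$ from $T\times K$ to $K$, the problem is

$$(QVP)(t)\qquad \text{find } u\in S(t,u)\text{ such that } f(t,u,w)\le 0\quad\forall\,w\in S(t,u),$$

and $\mathcal Q(t)$ denotes its solution set. The model covers

- quasi-variational inequalities, where $f(u,w)=\langle Au,u-w\rangle$, and variational inequalities, where moreover $S\equiv K$;
- Nash and social Nash equilibria, where $f$ is the Nikaido–Isoda function;
- fixed point problems, where $f=0$.

The map $\mathcal Q$ is usually closed but often not lower semicontinuous, and hierarchical problems need both properties. Lignola and Morgan [13] therefore looked for approximate solutions that have both. Their main candidate is

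$$\mathcal Q_r(t)=\{u\in K:\ d(u,S(t,u))\le r\ \text{ and }\ f(t,u,w)\le r\ \ \forall\,w\in S(t,u)\}.$$

Their sufficient conditions include convexity of the graph of $S$ and strict quasi-convexity of $f$ in the pair $(u,w)$. Sufficient conditions for social Nash equilibria were given in [15]. The inner regularizations introduced later [14], [3] require upper stability only as the tolerance tends to zero. Limits of approximate Nash equilibria with vanishing tolerance are studied in [7].

Here we determine when the goal of [13] can be reached by *any* notion of approximate solution. Call a *stable regularization* a nested family of closed and lower semicontinuous maps whose intersection is $\mathcal Q$. We prove the following.

- For solvable problems with continuous data, $K$ compact and $T$ a locally connected metric space, a stable regularization exists if and only if every component of every $\mathcal Q(t)$ is essential. In that case one explicit family $\mathcal R_r\subseteq\mathcal Q_r$ is a stable regularization (Theorem 3.1).
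- Let $K\subset\mathbb R^n$ be compact, convex and semialgebraic, and let $A$ be continuous and semialgebraic, or of class $C^{1,1/2}$. The variational inequalities with operators $A+p$, $p\in\mathbb R^n$, admit a stable regularization **if and only if all their solution sets are connected** (Theorem 4.4). Theorem 4.5 is the counterpart for quasi-variational problems on a polytope with a semialgebraic constraint map, under perturbations that also shift the state.
- For every $\alpha<1/2$ and $n\ge3$, this characterization fails for some operator of class $C^{1,\alpha}$ on a cube (Theorem 5.2).

No monotonicity is assumed. In the classes just described, regularization repairs every instability that occurs inside connected solution sets, whereas a single disconnected solution set rules it out.

Essential components go back to Kinoshita [11]. For connected values, the existence of continuous outer approximations is close to an insertion theorem of Nepomnyashchii, see [8]. Dontchev and Rockafellar [5] proved that lower semicontinuity of the *exact* solution map of an affine variational inequality on a polyhedron, around a point, forces local uniqueness. The topological analogue is Whyburn's conjecture on the injectivity of light open maps of a ball that are homeomorphisms on the boundary. It holds for $C^2$ maps and for definable maps (see Dinh and Pham [4] and their references), and it fails for continuous maps [20]. In our setting the exact solution map need not be lower semicontinuous, so the associated maps are neither open nor light. Our main tool, and the source of the exponent $1/2$, is a theorem of Alberti, Bianchini and Crippa [1] on level sets.

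Section 2 collects the background, and Sections 3, 4 and 5 contain the three results above.

## 2. Notations and background

Throughout, $T$ is a locally connected metric space and $K$ is a nonempty, norm compact, convex subset of a Banach space. A set-valued map $\mathcal D$ is *closed* if its graph is closed. It is *lower semicontinuous* if $\{t:\mathcal D(t)\cap O\neq\emptyset\}$ is open for every open set $O$. We always assume that:

i) $f$ is continuous and $f(t,u,u)=0$;

ii) $S$ is closed and lower semicontinuous, with nonempty values;

iii) $\mathcal Q(t)\ne\emptyset$ for every $t$.

By Kakutani's theorem, iii) holds if $S$ is convex-valued and $f(t,u,\cdot)$ is concave. By Berge's theorem, the residual

$$\rho(t,u)=\max\Big\{d(u,S(t,u)),\ \max_{w\in S(t,u)}f(t,u,w)\Big\}$$

is continuous. We have $\mathcal Q(t)=\{\rho(t,\cdot)=0\}$ and $\mathcal Q_r(t)=\{\rho(t,\cdot)\le r\}$, so $\mathcal Q$ and $\mathcal Q_r$ are closed.

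**Definition 2.1.** A *stable regularization* of $\mathcal Q$ is a family $(\mathcal D_r)_{r>0}$ of closed and lower semicontinuous maps from $T$ to $K$ such that, for every $t$,

$$\mathcal D_r(t)\subseteq\mathcal D_{r'}(t)\ \text{ for } r<r',\qquad \bigcap_{r>0}\mathcal D_r(t)=\mathcal Q(t).$$

A connected component $C$ of $\mathcal Q(t)$ is *essential* if every open set containing $C$ meets $\mathcal Q(t')$ for all $t'$ near $t$. A connected set $\mathcal Q(t)$ is always essential, because $\mathcal Q$ is closed with nonempty values and $K$ is compact.

A *continuum* is a nonempty compact connected set. We use the following standard facts about compact metric spaces [16].

- **(C1)** The continua in such a space form a compact set for the Hausdorff distance.
- **(C2)** Every component has a base of neighborhoods that are both open and closed.
- **(C3)** If $X$ is a closed proper subset of a continuum $C$, every component of $X$ meets the closure of $C\setminus X$.
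- **(C4)** A compact space that maps continuously onto a connected space, with connected fibres, is connected.

A map on a subset of $\mathbb R^m$ is of class $C^{1,\alpha}$ if it extends to a $C^1$ map on a neighborhood, with locally $\alpha$-Hölder derivative. *Smooth* means $C^\infty$. For semialgebraic geometry we refer to [2]. In particular, Hardt's theorem says that the target of a continuous semialgebraic map has a finite semialgebraic partition over each piece of which the map is topologically a product.

**Theorem 2.2** ([1], Theorem 2.5). *Let $m\ge2$ and let $g:\mathbb R^m\to\mathbb R^{m-1}$ be of class $C^{1,1/2}$ with compact support. For almost every $y$, the set $g^{-1}(y)$ has finite one-dimensional Hausdorff measure, and each of its components is a point or a simple closed curve.*

We also use the *disc theorem* ([9], Chapter 8) in the following form. Let $(e_j)$ and $(s_j)$ be two finite families of smooth embeddings of a closed $3$-ball into a connected open set of $\mathbb R^3$, each family having pairwise disjoint images. If $e_j$ and $s_j$ have the same orientation for each $j$, then some compactly supported diffeomorphism $\Psi$ of that set satisfies $\Psi\circ s_j=e_j$ for all $j$.

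## 3. Approximate solutions and essential components

Lower semicontinuity of $\mathcal Q_r$ can fail at the positive local minima of $\rho(t,\cdot)$. We remove them by means of a weighted version of Whitney's size function [19].

Fix a uniformly dense sequence $(\varphi_j)_{j\geq 1}$ in the set of continuous functions from $K$ to $[0,1]$. For a continuum $C\subseteq K$ put

$$\mu(t,C)=\max_{x\in C}\rho(t,x)+\sum_{j\ge1}2^{-j}\max_{x\in C}\varphi_j(x)\rho(t,x).$$

The function $\mu$ is continuous. Moreover,

$$\mu(t,C')<\mu(t,C)\quad\text{if } C'\subseteq C \text{ and } \rho(t,u)>0\text{ for some }u\in C\setminus C'.\tag{1}$$

Indeed, no term increases when $C$ is replaced by $C'$, and the $j$-th term decreases if $\varphi_j$ is close to $1$ at $u$ and close to $0$ on $C'$. Define

$$\rho^*(t,u)=\min\{\mu(t,C):\ C\subseteq K\text{ is a continuum},\ u\in C,\ C\cap\mathcal Q(t)\ne\emptyset\},$$

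$$\mathcal R_r(t)=\{u\in K:\rho^*(t,u)\le r\}.$$

The minimum exists by (C1). Since $\rho\le\rho^*$ and $\rho^*(t,\cdot)$ vanishes on $\mathcal Q(t)$,

$$\mathcal Q(t)\subseteq\mathcal R_r(t)\subseteq\mathcal Q_r(t).\tag{2}$$

The set $\mathcal R_r(t)$ depends only on the data at $t$. It contains every component of $\mathcal Q_{r/2}(t)$ that meets $\mathcal Q(t)$.

**Theorem 3.1.** *The following are equivalent:*

a) *$\mathcal Q$ has a stable regularization;*

b) *for every $r>0$ there is a closed and lower semicontinuous map $\mathcal D_r$ with $\mathcal Q\subseteq\mathcal D_r\subseteq\mathcal Q_r$;*

c) *for every $t$, all the components of $\mathcal Q(t)$ are essential;*

d) *$(\mathcal R_r)_{r>0}$ is a stable regularization of $\mathcal Q$.*

**Proof.** By (2), d) implies a) and b).

Assume a) or b). Put $\mathcal E_r=\mathcal D_r$ in the first case and $\mathcal E_r=\mathcal Q_r$ in the second. The maps $\mathcal E_r\supseteq\mathcal D_r$ are closed and nested, and their intersection is $\mathcal Q$.

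Let $C$ be a component of $\mathcal Q(t_0)$ and $O\supseteq C$ an open set. By (C2) there is an open subset $V$ of $K$, with $C\subseteq V$ and $\overline V\subseteq O$, whose boundary in $K$ misses $\mathcal Q(t_0)$. By compactness, there are $r_0>0$ and a connected neighborhood $W$ of $t_0$ such that $\mathcal E_{r_0}(t)\cap\partial V=\emptyset$ for $t\in W$. For $r\le r_0$ the set

$$\{t\in W:\mathcal D_r(t)\cap V\ne\emptyset\}=\{t\in W:\mathcal D_r(t)\cap\overline V\ne\emptyset\}$$

is open and closed in $W$ and contains $t_0$, so it equals $W$. Hence, for $t\in W$, the nested compact sets $\mathcal E_r(t)\cap\overline V$ are nonempty. Thus $\mathcal Q(t)$ meets $\overline V\subseteq O$, which proves c).

It remains to show that c) implies d).

*Step 1. The function $\rho^*$ is continuous.* Lower semicontinuity follows from (C1), the continuity of $\mu$ and the closedness of $\mathcal Q$.

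Let $(t_i,u_i)\to(t,u)$ and let $C$ be optimal for $(t,u)$. Adding to $C$ a component $C_0$ of $\mathcal Q(t)$ that it meets does not change $\mu(t,C)$, so we may assume $C_0\subseteq C$. By c) there are $v_i\in\mathcal Q(t_i)$ and $v_i'\in C_0$ with $\|v_i-v_i'\|\to0$. The continua $C_i=C\cup[u,u_i]\cup[v_i,v_i']$ converge to $C$. Therefore

$$\limsup_i\rho^*(t_i,u_i)\le\lim_i\mu(t_i,C_i)=\rho^*(t,u).$$

*Step 2. Every $u\in\mathcal R_r(t)$ is a limit of points $u'$ with $\rho^*(t,u')<r$.* We may assume $\rho^*(t,u)=r$, and then $\rho(t,u)>0$. Let $C$ be optimal, $v\in C\cap\mathcal Q(t)$ and $0<\varepsilon<\|u-v\|$. Let $C'$ be the component of $v$ in $\{x\in C:\|x-u\|\ge\varepsilon\}$. By (C3) it contains a point $u'$ with $\|u'-u\|=\varepsilon$. By (1), $\rho^*(t,u')\le\mu(t,C')<r$.

Step 1 shows that $\mathcal R_r$ is closed. It also shows that each point $u'$ of Step 2 belongs to $\mathcal R_r(t')$ for $t'$ near $t$. So $\mathcal R_r$ is lower semicontinuous, and (2) completes the proof. $\square$

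**Remark 3.2.** Suppose that c) holds, $T$ is compact and $L:T\times K\to\mathbb R$ is continuous. Then $t\mapsto\max_{\mathcal R_r(t)}L(t,\cdot)$ is continuous, so the regularized pessimistic bilevel problem has a solution. As $r\downarrow0$, its value decreases to $\inf_t\max_{\mathcal Q(t)}L(t,\cdot)$.

**Example 3.3.** Let $T=\mathbb R$, $K=[-2,2]$ and $f=0$. Let $S(t,u)$ be the closed interval of radius $1/4$ centered at the projection of $2u+t$ onto $[-1,1]$. Then $\mathcal Q(-3/2)=[-5/4,-3/4]\cup\{5/4\}$, while $\mathcal Q(t)$ has no nonnegative element for $t<-3/2$. Hence no stable regularization exists. These data satisfy the hypotheses of [13, Proposition 5.1], which would make every $\mathcal Q_r$ lower semicontinuous. That statement therefore needs an additional assumption.

## 4. Stability and connectedness of exact solutions

In this section $K\subset\mathbb R^n$, and $P$ is the Euclidean projection onto $K$. Call a family of problems with $T=\mathbb R^m$ *tame* if there is a homeomorphism $z\mapsto(\Phi(z),u(z))$ from $\mathbb R^m$ onto the graph of $\mathcal Q$ such that

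$$\Phi=\Theta\circ\psi,$$

where $\psi:\mathbb R^m\to\mathbb R^l$ is continuous and semialgebraic and $\Theta$ is of class $C^{1,1/2}$. The map $\Phi$ is then proper, and $\Phi^{-1}(t)$ is homeomorphic to $\mathcal Q(t)$. Such parametrizations are familiar from the normal map [17] and the structure theorem for games [12].

The first lemma is a form of the classical Puiseux theorem with parameters.

**Lemma 4.1.** *Let $\psi:\mathbb R^m\to\mathbb R^l$ be continuous and semialgebraic. There is an algebraic set $Z$ of dimension at most $m-2$ such that every point outside $Z$ has an open neighborhood that is the image of an open ball under a homeomorphism $\theta$ for which $\psi\circ\theta$ is of class $C^2$.*

**Proof.** Each coordinate satisfies an equation $P_i(z,\psi_i(z))=0$, where $P_i$ is a nonzero square-free polynomial. Take the leading coefficients and the discriminants of the $P_i$ with respect to the last variable, and let $\Delta$ be the product of their distinct irreducible factors. Since $\Delta$ is square-free, $Z=\{\Delta=0,\ \nabla\Delta=0\}$ has dimension at most $m-2$. Where $\Delta\ne0$, the map $\psi$ is analytic.

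Near a point of $\{\Delta=0\}\setminus Z$, take analytic coordinates $(z',s)$ with $s=\Delta$, and complexify them. Over $s\ne0$ the roots of $P_i$ form a finite covering. Hence, for some $k$, either substitution $s=\pm\tau^k$ makes them single-valued holomorphic functions of $(z',\tau)$, meromorphic along $\tau=0$. On the real set $\tau>0$, the bounded function $\psi_i$ coincides with one of them, which therefore has no pole. Thus

$$\psi(z',\pm\tau^k)=\psi^\pm(z',\tau)\qquad(\tau\ge0),$$

where $\psi^\pm$ are analytic across $\tau=0$ and agree there. The substitution $s=\operatorname{sgn}(\tau)|\tau|^{3k}$ makes $\psi$ of class $C^2$. $\square$

Let $N(t)\in\mathbb N\cup\{\infty\}$ be the number of components of $\mathcal Q(t)$.

**Lemma 4.2.** *Suppose that the family is tame, that $T_0\subseteq\mathbb R^m$ is open and convex, and that all components of $\mathcal Q(t)$ are essential for $t\in T_0$. Then, for almost every line in any given direction, $N$ is finite and constant on the intersection of the line with $T_0$.*

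**Proof.** Let the open interval $J\neq\emptyset$ be the intersection of a line with $T_0$, and put $\Gamma=\Phi^{-1}(J)$. Essentiality has the following consequence.

$(*)$ If a relatively open set $V\subseteq\Gamma$ contains a component of $\Phi^{-1}(t)$, then $\Phi(V)$ is a neighborhood of $t$ in $J$.

In particular, $\Gamma$ has no nonempty compact open subset, since $(*)$ would fail at the maximum of $\Phi$ on such a set.

*Step 1. For almost every line, $\Gamma$ is a topological $1$-manifold without boundary.* This is obvious if $m=1$. Otherwise, write the lines of the given direction as $\pi^{-1}(y)$, with $\pi:\mathbb R^m\to\mathbb R^{m-1}$ linear and onto.

The set $\psi(Z)$ is semialgebraic of dimension at most $m-2$, and $\Theta$ is $C^1$. Hence $\pi(\Phi(Z))$ is a null set. Cover $\mathbb R^m\setminus Z$ by countably many charts $\theta_i$ from Lemma 4.1. They can be chosen so that each $\pi\circ\Phi\circ\theta_i$ is the restriction of a compactly supported map $g_i$ of class $C^{1,1/2}$. Almost every $y$ lies outside $\pi(\Phi(Z))$ and satisfies the conclusion of Theorem 2.2 for all the $g_i$. Fix such a $y$.

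In a chart around a point $x\in\Gamma$, the set $\Gamma$ coincides with $E=g_i^{-1}(y)$ on a closed ball $B$ of center $x$ and some radius $2\varepsilon$. Every component of $E\cap B$ meets $\partial B$, for otherwise (C2) would give a nonempty compact open subset of $\Gamma$. So every point of $E$ within distance $\varepsilon$ of $x$ lies in a component of $E$ of diameter at least $\varepsilon$. Since $E$ has finite length, there are finitely many such components. They are disjoint simple closed curves, so $\Gamma$ is a $1$-manifold near $x$.

*Step 2. Counting components.* Each component $\Gamma'$ of $\Gamma$ is open in $\Gamma$. It is therefore noncompact, and we identify it with $\mathbb R$.

The function $\Phi:\Gamma'\to J$ is monotone. Otherwise there would be $a<b<c$ with $\Phi(b)$ strictly above, or strictly below, both $\Phi(a)$ and $\Phi(c)$. Then $(*)$ would fail for $V=(a,c)$ at an extreme value of $\Phi$ on $[a,c]$.

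The image $\Phi(\Gamma')$ is open in $J$ by $(*)$ and closed by properness, so it equals $J$. Thus, for every $t\in J$, each component of $\Gamma$ contains exactly one component of $\Phi^{-1}(t)$. The components of $\Gamma$ form a disjoint open cover of this compact fibre, so they are finite in number. $\square$

**Proposition 4.3.** *Suppose that the family is tame and that the restriction of $\mathcal Q$ to a nonempty open convex set $T_0$ has a stable regularization. Then there is an integer $\nu$ such that $N\le\nu$ on $T_0$, and $N=\nu$ on an open subset of full measure in $T_0$.*

*In particular, if $\mathcal Q(t)$ is connected on some nonempty open subset of $T_0$, it is connected for every $t\in T_0$.*

**Proof.** By Theorem 3.1 all components are essential. If $N(t_0)\ge k$, cover $\mathcal Q(t_0)$ by $k$ disjoint open sets, each of which meets it. For $t$ near $t_0$, the set $\mathcal Q(t)$ lies in their union and meets each of them. Hence $W_k=\{t\in T_0:N(t)\ge k\}$ is open.

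Let $t_0\in W_k$ and $t_1\in T_0\setminus\{t_0\}$. Every line of direction $t_0-t_1$ that passes close enough to $t_1$ meets $W_k$. By Lemma 4.2, almost every point near $t_1$ belongs to $W_k$. So each nonempty $W_k$ has full measure in $T_0$. Since $N$ is finite almost everywhere, only finitely many $W_k$ are nonempty. Take for $\nu$ the largest such $k$. $\square$

We apply this first to the problems

$$(VI)(p)\qquad\text{find }u\in K\text{ such that }\langle Au+p,u-w\rangle\le0\quad\forall\,w\in K,$$

with $p\in T=\mathbb R^n$.

**Theorem 4.4.** *Suppose that:*

i) *$K\subset\mathbb R^n$ is nonempty, compact, convex and semialgebraic;*

ii) *$A:K\to\mathbb R^n$ is either continuous and semialgebraic, or of class $C^{1,1/2}$.*

*Then the solution map of $(VI)(p)$ has a stable regularization if and only if $\mathcal Q(p)$ is connected for every $p\in\mathbb R^n$. In that case $(\mathcal R_r)_{r>0}$ is one.*

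**Proof.** Sufficiency and the last assertion follow from Theorem 3.1.

The map $(p,u)\mapsto z=u-Au-p$ is a homeomorphism from the graph of $\mathcal Q$ onto $\mathbb R^n$. Its inverse is given by

$$u=Pz,\qquad p=\Phi(z)=Pz-z-A(Pz).\tag{3}$$

So the family is tame. By Proposition 4.3, it suffices to find a nonempty open set of parameters with connected solution sets.

Suppose that $A$ is semialgebraic, and choose $M>0$ with $|\Phi(z)+z|\le M$ for all $z$. The boundaries of the pieces of a Hardt partition for $\Phi$ lie in an algebraic hypersurface, whose complement contains balls of any radius. Hence $\Phi$ is a product over some closed ball $B=B(p_0,2M)$, and $\Phi^{-1}(p_0)$ is a retract of $\Phi^{-1}(B)$. Since

$$\Phi^{-1}(p_0)\subseteq B(-p_0,M)\subseteq\Phi^{-1}(B),$$

this fibre is a retract of a ball. It is therefore connected, and so are all the fibres over $B$.

Suppose that $A$ is of class $C^{1,1/2}$, and put $M=\max_K|A|$. The support function $\sigma_K$ is semialgebraic, hence $C^2$ near some unit vector $e$. By homogeneity, $\nabla\sigma_K$ has Lipschitz constant $O(1/\lambda)$ on $B(\lambda e,M+1)$ as $\lambda\to\infty$. For large $\lambda$ and $|p+\lambda e|<1$, the solutions are the fixed points of the contraction $u\mapsto\nabla\sigma_K(-p-Au)$ of $K$. So the solution is unique. $\square$

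For quasi-variational problems the constraints must be perturbed too, since $p$ has no effect when $S$ is single-valued. Given $S$ on $K$ and $f$ on $K\times K$ with $f(u,u)=0$, put $u^q=P(u+q)$. For $(p,q)\in\mathbb R^{2n}$ consider

$$(QVP)(p,q)\qquad\text{find }u\in S(u^q)\text{ such that } f(u^q,w)-f(u^q,u)+\langle p,u-w\rangle\le0\quad\forall\,w\in S(u^q).$$

The original problem corresponds to $(p,q)=(0,0)$. In a game, $p$ adds linear terms to the costs and $q$ is a bias in the observation of the rivals' strategies. For a quasi-variational inequality with $u+q\in K$, the problem says that $u+q$ solves the inequality with data $A+p$ and $S+q$.

**Theorem 4.5.** *Suppose that:*

i) *$K\subset\mathbb R^n$ is a nonempty convex polytope;*

ii) *$S$ is closed, lower semicontinuous and semialgebraic, with nonempty convex values in $K$;*

iii) *$f=g+h$, where $g$ and $h$ are continuous on $K\times K$ and concave in the second variable;*

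iv) *$g$ is semialgebraic, and $h$ is differentiable in the second variable, with $\nabla_wh$ of class $C^{1,1/2}$ on $K\times K$.*

*Then the solution map of $(QVP)(p,q)$ has a stable regularization if and only if $\mathcal Q(p,q)$ is connected for every $(p,q)\in\mathbb R^{2n}$. In that case $(\mathcal R_r)_{r>0}$ is one.*

**Proof.** Again only necessity needs a proof. For $a\in K$ and $z\in\mathbb R^n$, let $Y(a,z)$ be the unique maximizer of $g(a,w)-\frac12|w-z|^2$ over $w\in S(a)$. The map $Y$ is continuous and semialgebraic.

Put $a=u^q$. The point $u$ is a solution exactly when it maximizes $f(a,\cdot)-\langle p,\cdot\rangle$ over $S(a)$. In a concave maximization problem, replacing a differentiable concave summand by its linearization at $u$ does not affect whether $u$ is optimal. Hence $u$ is a solution if and only if

$$u=Y(a,z),\qquad\text{where } z=u+\nabla_wh(a,u)-p.$$

Consequently $(p,q,u)\mapsto(x,z)=(u+q,z)$ is a homeomorphism from the graph of $\mathcal Q$ onto $\mathbb R^{2n}$. Its inverse is given by

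$$a=Px,\qquad u=Y(a,z),\qquad q=x-u,\qquad p=u-z+\nabla_wh(a,u).$$

The family is thus tame, with $\psi(x,z)=(x,z,a,u)$.

Let $a_0$ be a vertex of $K$. The normal cone at $a_0$ has nonempty interior. So there is a nonempty open set of vectors $q$ such that $u^q=a_0$ for all $u\in K$. For these $q$ and every $p$, the solutions are the maximizers of a concave function on $S(a_0)$, and they form a convex set. Proposition 4.3 applies. $\square$

**Corollary 4.6.**

a) *Perturb a finite game by adding an arbitrary cost to each pure strategy. The mixed Nash equilibrium map has a stable regularization if and only if every perturbed game has a connected set of equilibria.*

b) *If $K=[0,1]^n$ and $A$ is a matrix, the solution map of $(VI)(p)$ has a stable regularization if and only if all principal minors of $A$ are nonnegative.*

**Proof.** Part a) is Theorem 4.4 for a polynomial operator on a product of simplices.

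For b), if all principal minors are nonnegative, then $A+p$ is a $P_0$ function. Bounded solution sets of such variational inequalities on a box are connected ([6], Section 3.6).

Conversely, suppose that $\det A_{II}<0$ for some index set $I$. Take $z_i=1/2$ for $i\in I$ and $z_i=-1$ otherwise. Near $z$, the map $-\Phi$ in (3) is affine with determinant $\det A_{II}$. So $z$ is isolated in its fibre and has index $-1$. Since $-\Phi$ is a bounded perturbation of the identity, its degree is $1$. The fibre therefore contains another point, and it is disconnected. $\square$

## 5. Sharpness of the regularity assumption

We now construct a variational inequality that has three isolated solutions for some parameters, although no component of solutions ever disappears. Branching level sets of $C^{1,\alpha}$ maps appear in [1], and continuous maps with connected fibres are constructed in great generality in [18]. We need $C^{1,\alpha}$ regularity, connectedness of every fibre and prescribed boundary values at once. The regularity comes from a self-similar scheme of the kind used by Kaufman [10].

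Fix a smooth function $c$ with $c=0$ on $(-\infty,1]$, $c=1$ on $[2,\infty)$ and $c'>0$ on $(1,2)$. Put

$$\Omega=[-2,2]\times[\tfrac12,3]\times[-2,2],\qquad D=[0,1]^2,\qquad F_0(x)=(c(x_1^2),c(x_2)).$$

Over an interior point of $D$, the fibre of $F_0$ consists of two disjoint segments. The next lemma joins them.

**Lemma 5.1.** *For every $\alpha\in(0,1/2)$ there is a map $F:\Omega\to D$ of class $C^{1,\alpha}$, equal to $F_0$ near $\partial\Omega$, such that $F^{-1}(y)$ is nonempty and connected for every $y\in D$.*

**Proof.** Let $\Omega^\pm=\Omega\cap\{\pm x_1\ge0\}$. Choose an integer $\ell\geq 2$ with $2^{1+\alpha}\ell^{\alpha-1/2}<1$. Put $k=\ell^3$ and

$$\sigma_j(y_1,y_2)=\Big(y_2,\frac{j+y_1}{k}\Big),\qquad j=0,\dots,k-1.$$

The sets $\sigma_j(D)$ cover $D$. The linear part of a composition of $i$ of these maps has norm at most $k^{(1-i)/2}$.

*Step 1. There are a smooth map $\widehat F:\Omega\to D$, equal to $F_0$ near $\partial\Omega$, and smooth embeddings $e_j:\Omega\to\operatorname{int}\Omega$ with disjoint images, such that*

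$$\widehat F^{-1}(y)\cap\Omega^+\text{ and }\widehat F^{-1}(y)\cap\Omega^-\text{ are connected for every }y\in D,\tag{4}$$

$$\widehat F\circ e_j=\sigma_j\circ F_0,\qquad e_j(\Omega^\pm)\subseteq\Omega^\pm.\tag{5}$$

Take a smooth function $b\ge0$ supported in $[-4,0]$, with $b(-2)=4$ and $b'<0$ on $(-2,0)$. Put $v_j=v_j(x_2)=10k(x_2-1)-10j-5$, and define

$$\beta=\big(1-c(4|x_3|)\big)\sum_jb(v_j),\qquad \zeta=\big(1-c(2|x_3|)\big)\big(1-c(2x_1^2-5)\big),$$

$$\delta=(1-\zeta)\,c(x_2)+\frac{\zeta}{k}\sum_jc(v_j),\qquad \widehat F=\big(c(x_1^2+\beta),\ \delta\big).$$

When $v_j\in[-5,5]$, the two sums equal $b(v_j)$ and $j+c(v_j)$. The function $\delta$ is nondecreasing in $x_2$ and goes from $0$ to $1$. We have $\widehat F=F_0$ whenever $x_2\notin(1,2)$, or $|x_3|\ge1$, or $x_1^2\ge7/2$.

By symmetry it suffices to prove (4) in $\Omega^+$. For $0\le x_1\le\sqrt3$, neither $\beta$ nor $\delta$ depends on $x_1$. This part of the fibre projects, with intervals as fibres, onto

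$$L=\{(x_2,x_3):\ \delta=y_2,\ \ \beta\le\sup c^{-1}(y_1)\}.$$

The sets $L_\pm=L\cap\{\pm x_3\ge1/2\}$ are connected by (C4), because $\beta=0$ there. For $|x_3|\le1/2$, the function $\delta$ does not depend on $x_3$ and $\beta$ is nonincreasing in $|x_3|$. So every other point of $L$ is joined to $L_+$ or $L_-$ by a segment in $L$.

Choose $j$ and $x_2$ with $v_j\in[1,2]$ and $j+c(v_j)=ky_2$. Then $\beta$ vanishes on $\{x_2\}\times[-1/2,1/2]$, and this segment joins $L_+$ to $L_-$ in $L$. Hence $L$ is connected, and by (C4) so is the part of the fibre above it.

If $y_1<1$, the fibre has no further point in $\Omega^+$. If $y_1=1$, its part in $\{x_1\ge\sqrt3\}$ is the level set $\{\delta=y_2\}$. This set is connected by (C4) and meets the first part. This proves (4).

For $s\in(0,4)$ let $\gamma(s)\in(-2,0)$ solve $b(\gamma(s))=s$, and put

$$\theta(\tau,s)=\tau+\gamma(s)\big(1-c(\tau+1)\big).$$

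Then $\partial_\tau\theta\ge1$ and $\theta(0,s)=\gamma(s)$. Also $\theta\le\tau$, with equality for $\tau\ge1$, so $c(\theta(\tau,s))=c(\tau)$.

The function $s-b(\theta(\tau,s))$ has a simple zero at $\tau=0$ and is positive for $\tau>0$. It therefore equals $\tau\,\eta(\tau,s)^2$, where $\eta$ is smooth and positive near $\{\tau\ge0\}$. Define

$$e_j(\xi)=\Big(\xi_1\,\eta(\xi_1^2,\xi_2),\ \ v_j^{-1}\big(\theta(\xi_1^2,\xi_2)\big),\ \ \xi_3/8\Big).$$

At $x=e_j(\xi)$ we have

$$v_j\in(-2,4],\qquad |x_3|\le\tfrac14,\qquad x_1^2+b(v_j)=\xi_2\le3,\qquad c(v_j)=c(\xi_1^2).$$

This gives (5), and shows that the images are disjoint and interior. From $x$ one recovers smoothly $\xi_2=x_1^2+b(v_j)$, then $\tau=\xi_1^2$ from $\theta(\tau,\xi_2)=v_j$, and finally $\xi_1=x_1/\eta(\tau,\xi_2)$ and $\xi_3=8x_3$. So $e_j$ is an embedding of a neighborhood of $\Omega$.

*Step 2. Iteration and regularity.* Divide $\Omega$ into $\ell^3$ congruent boxes similar to $\Omega$, and shrink each by one half about its center. This gives $k$ similarities $s_j:\Omega\to\operatorname{int}\Omega$ of ratio $\lambda=1/(2\ell)$, with disjoint images. After precomposing with $x_1\mapsto-x_1$ if necessary, $s_j$ has the orientation of $e_j$.

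Apply the disc theorem to a smooth convex body slightly larger than $\Omega$. It gives a diffeomorphism $\Psi$ of $\Omega$, equal to the identity near $\partial\Omega$, with $\Psi\circ s_j=e_j$. Put $F_1=\widehat F\circ\Psi$, so that $F_1\circ s_j=\sigma_j\circ F_0$.

For a continuous map $H:\Omega\to D$ equal to $F_0$ on $\partial\Omega$, define the continuous map

$$\Lambda H=\begin{cases}\sigma_j\circ H\circ s_j^{-1}&\text{on }s_j(\Omega),\\ F_1&\text{on }W=\Omega\setminus\bigcup_js_j(\operatorname{int}\Omega).\end{cases}$$

Then $\Lambda F_0=F_1$. Put $F_i=\Lambda^iF_0$.

The difference $F_{i+1}-F_i$ is a sum of copies of $F_1-F_0$ with disjoint supports. Each copy is rescaled by $\lambda^i$ in the domain and composed with a linear map of norm at most $k^{(1-i)/2}$. Its derivatives of order $a=0,1,2$ are thus $O(k^{-i/2}\lambda^{-ai})$. By interpolation,

$$\|F_{i+1}-F_i\|_{C^{1,\alpha}}\le C\big(k^{-1/2}\lambda^{-1-\alpha}\big)^i=C\big(2^{1+\alpha}\ell^{\alpha-1/2}\big)^i.$$

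Hence $F_i$ converges in $C^{1,\alpha}$ to a map $F$ with $F=\Lambda F$. In particular, $F=F_0$ near $\partial\Omega$.

*Step 3. Admissible maps.* For $y\in D$ put $B_y^\pm=F_0^{-1}(y)\cap\Omega^\pm$ and $E_y^\pm=B_y^\pm\cap\partial\Omega$. These sets are nonempty. Call a continuous map $H:\Omega\to D$ *admissible* if $H=F_0$ on $\partial\Omega$ and, for every $y$:

- every component of $H^{-1}(y)$ meets $\partial\Omega$;
- each of $E_y^+$ and $E_y^-$ lies in a single component of $H^{-1}(y)$.

The map $F_0$ is admissible, and so is $F_1$ by (4).

A uniform limit $H$ of admissible maps $H_i$ is admissible. For the first property, apply (C1) to continua that join a given point $x$ to $\partial\Omega$ in $H_i^{-1}(H_i(x))$. For the second, apply it to the components of $H_i^{-1}(y)$ that contain $E^\pm_y$.

We claim that, for admissible $H$:

$(**)$ Two points of $W$ in the same component of $F_1^{-1}(y)$ lie in the same component of $(\Lambda H)^{-1}(y)$.

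Let $\chi:(\Lambda H)^{-1}(y)\to\{0,1\}$ be continuous. Whenever $y=\sigma_j(y')$ with $y'\in D$, the function $\chi$ is constant on $s_j(E^+_{y'})$ and on $s_j(E^-_{y'})$. Assign these constants to $s_j(B^+_{y'})$ and $s_j(B^-_{y'})$, and keep $\chi$ unchanged on $W$. This is consistent, since $E^+_{y'}$ and $E^-_{y'}$ meet whenever $B^+_{y'}$ and $B^-_{y'}$ do. The result is a continuous function on $F_1^{-1}(y)$, so it takes the same value at the two points. Now (C2) gives $(**)$.

By admissibility of $H$, every point of $s_j(\Omega)$ is joined to $s_j(\partial\Omega)\subseteq W$ within its fibre for $\Lambda H$. Together with $(**)$ and the admissibility of $F_1$, this shows that $\Lambda H$ is admissible. Therefore all the $F_i$ are admissible, and so is $F$.

*Step 4. All the fibres of $F$ are connected.* Let $D^*$ be the set of $y\in D$ for which $F^{-1}(y)$ is connected. By admissibility, $y\in D^*$ exactly when some continuum in $F^{-1}(y)$ meets both $\partial\Omega\cap\Omega^+$ and $\partial\Omega\cap\Omega^-$. So $D^*$ contains $(0,0)$, and it is closed by (C1).

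Let $y\in D^*$. Then $s_j(F^{-1}(y))$ is a continuum in $F^{-1}(\sigma_jy)$ that contains $s_j(E_y^+)$ and $s_j(E_y^-)$. By (4) and (5), for each sign, $s_j(E_y^\pm)$ and $E^\pm_{\sigma_jy}$ lie in the same component of $F_1^{-1}(\sigma_jy)$. By $(**)$ the same holds for $F=\Lambda F$. Hence $\sigma_jy\in D^*$.

The sets $\sigma_{j_1}\circ\dots\circ\sigma_{j_i}(D)$ cover $D$, each meets $D^*$, and their diameters tend to zero as $i\to\infty$. Thus $D^*=D$. $\square$

**Theorem 5.2.** *Let $n\ge3$, $\alpha\in(0,1/2)$ and $K=[-3,3]^n$. There is an operator $A$ of class $C^{1,\alpha}$ such that the solution map of $(VI)(p)$, $p\in\mathbb R^n$, has a stable regularization, while $\mathcal Q(p)$ consists of exactly three points whenever $|p|<1$.*

**Proof.** It suffices to treat $n=3$, since the general case follows by taking the product with the identity of $\mathbb R^{n-3}$.

*Step 1. A map that collapses a shell.* Let $\Sigma$ be the unit sphere and $y_*\in\Sigma$. Let $D_0$ be the open disc of radius $1/4$ concentric with $D$. Let $\iota:\mathbb R^2\to\Sigma\setminus\{y_*\}$ be an inverse stereographic projection sending the center of $D$ to $-y_*$.

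Sliding along meridians gives a smooth homotopy $\kappa_\tau:\Sigma\to\Sigma$, $\tau\in[0,1]$, with these properties:

- $\kappa_0$ is the identity, and $\kappa_\tau$ is a homeomorphism for $\tau<1$;
- $\kappa_1$ maps the cap $\iota(D_0)$ homeomorphically onto $\Sigma\setminus\{y_*\}$ and sends its complement to $y_*$.

Put $\kappa=\kappa_1\circ\iota$ and $I=[3/4,5/4]$. Choose a smooth function $m$ on $[0,\infty)$ that equals $1$ on $I$, is strictly increasing on each side of $I$, and satisfies $m(s)=s$ near $0$ and for $s\ge2$. Choose a smooth function $\tau$ with values in $[0,1]$ that equals $1$ exactly on $I$ and vanishes near $0$ and for $s\ge2$. Define

$$A_0(s\omega)=m(s)\,\kappa_{\tau(s)}(\omega)\qquad(s\ge0,\ \omega\in\Sigma).$$

This smooth map sends the shell $\{|z|\in I\}$ onto $\Sigma$. It sends the complement of the shell homeomorphically onto $\mathbb R^3\setminus\Sigma$.

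*Step 2. Insertion of $F$.* Let $\Omega'=[-2,2]\times[1/2,3]\times[-4,4]$, and extend the map $F$ of Lemma 5.1 to $\Omega'$ by the formula for $F_0$. Choose smooth functions $c_1,c_2$ with positive derivatives such that $c_1(x_1)=c(x_1^2)$ when $x_1>0$ and $c(x_1^2)\in[1/4,3/4]$, and $c_2(x_2)=c(x_2)$ when $c(x_2)\in[1/4,3/4]$. Then

$$e(x)=(1+x_3/20)\,\iota\big(c_1(x_1),c_2(x_2)\big)$$

embeds $\Omega'$ in the interior of the shell. The map $A_0\circ e$ equals $\kappa\circ F_0$ for $x_1\ge0$ and equals $y_*$ for $x_1\le0$.

Put $a(x)=1$ for $x_1\ge0$ and $a(x)=1-c(|x_3|-1)$ for $x_1<0$. Define $A=A_0$ outside $e(\Omega')$, and

$$A(e(x))=y_*+a(x)\big(\kappa(F(x))-y_*\big)\qquad(x\in\Omega').$$

The function $a$ fails to be smooth only on $\{x_1=0,\ |x_3|\ge2\}$, and $\kappa\circ F=y_*$ near that set. Moreover $A=A_0$ near $e(\partial\Omega')$. Hence $A$ is of class $C^{1,\alpha}$ on $\mathbb R^3$, and $Az=z$ for $|z|\ge2$.

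*Step 3. The fibres of $A$.* Each of the two sets

$$e\big(\{x\in\Omega':\ x_1<0,\ F_0(x)\in D_0,\ 2<\pm x_3<3\}\big)$$

is mapped homeomorphically onto the open unit ball. The rest of the shell is mapped into $\Sigma$. So $A^{-1}(y)$ is a single point if $|y|>1$. If $|y|<1$, it consists of three points, each depending continuously on $y$.

Let $y\in\Sigma\setminus\{y_*\}$, and write $y=\kappa(y')$ with $y'\in D_0$. The fibre is the union of the continuum $e(\Omega\cap F^{-1}(y'))$ and two radial segments of direction $\iota(y')$ attached to it. It is therefore connected.

Finally let $y=y_*$. Let $X$ consist of the radial segment of the shell through $y_*$, together with the boundary points of the shell whose direction is not in $\iota(D_0)$. This is a connected subset of the fibre. By the formulas for $A$, every point of the fibre outside $e(\operatorname{int}\Omega)$ reaches $X$, without leaving the fibre, by moving radially away from $\Sigma$. The part of the fibre in $e(\Omega)$ is $e(\Omega\cap F^{-1}(D\setminus D_0))$. It is connected by Lemma 5.1 and (C4), and it meets $e(\partial\Omega)$. So this fibre is connected as well.

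*Step 4. Conclusion.* The map $A$ is the identity outside the interior of $K$. Hence (3) gives $\Phi=-A$ and $\mathcal Q(p)=P(A^{-1}(-p))$. For $|p|\ge1$ this set is connected. For $|p|<1$ it consists of three points that depend continuously on $p$. All components are therefore essential, and Theorem 3.1 applies. $\square$

We do not know whether Theorem 4.4 extends to compact convex sets that are not semialgebraic, or whether the exponent in Theorem 4.5 is optimal. For variational inequalities, Theorems 4.4 and 5.2 give the exact threshold.

**Corollary 5.3.** *Let $n\ge3$ and $\alpha\in(0,1]$. The following are equivalent:*

a) *for every nonempty compact convex semialgebraic set $K\subset\mathbb R^n$ and every operator $A$ of class $C^{1,\alpha}$, the solution map of $(VI)(p)$ has a stable regularization exactly when all its values are connected;*

b) $\alpha\ge1/2$.

## References

[1] G. Alberti, S. Bianchini, G. Crippa: Structure of level sets and Sard-type properties of Lipschitz maps, Ann. Sc. Norm. Super. Pisa Cl. Sci. (5) 12 (2013) 863–902.

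[2] J. Bochnak, M. Coste, M.-F. Roy: Real Algebraic Geometry, Springer, Berlin (1998).

[3] F. Caruso, M. B. Lignola, J. Morgan: Regularization and approximation methods in Stackelberg games and bilevel optimization, in: Bilevel Optimization, S. Dempe, A. Zemkoho (eds.), Springer, Cham (2020) 77–138.

[4] S. T. Dinh, T.-S. Pham: On definable open continuous mappings, arXiv:2106.01593 (2021).

[5] A. L. Dontchev, R. T. Rockafellar: Characterizations of strong regularity for variational inequalities over polyhedral convex sets, SIAM J. Optim. 6 (1996) 1087–1105.

[6] F. Facchinei, J.-S. Pang: Finite-Dimensional Variational Inequalities and Complementarity Problems, Vol. I, Springer, New York (2003).

[7] Z. Feinstein: Continuity and sensitivity analysis of parameterized Nash games, arXiv:2007.04388 (2020).

[8] V. Gutev: Insertion of continuous set-valued mappings, arXiv:2109.12677 (2021).

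[9] M. W. Hirsch: Differential Topology, Springer, New York (1976).

[10] R. Kaufman: A singular map of a cube onto a square, J. Differential Geom. 14 (1979) 593–594.

[11] S. Kinoshita: On essential components of the set of fixed points, Osaka Math. J. 4 (1952) 19–22.

[12] E. Kohlberg, J.-F. Mertens: On the strategic stability of equilibria, Econometrica 54 (1986) 1003–1037.

[13] M. B. Lignola, J. Morgan: Stability in regularized quasi-variational settings, J. Convex Anal. 19 (2012) 1091–1107.

[14] M. B. Lignola, J. Morgan: Inner regularizations and viscosity solutions for pessimistic bilevel optimization problems, J. Optim. Theory Appl. 173 (2017) 183–202.

[15] J. Morgan, R. Raucci: Lower semicontinuity for approximate social Nash equilibria, Int. J. Game Theory 31 (2002) 499–509.

[16] S. B. Nadler, Jr.: Continuum Theory. An Introduction, Marcel Dekker, New York (1992).

[17] S. M. Robinson: Normal maps induced by linear transformations, Math. Oper. Res. 17 (1992) 691–714.

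[18] J. J. Walsh: Monotone and open mappings on manifolds. I, Trans. Amer. Math. Soc. 209 (1975) 419–432.

[19] H. Whitney: Regular families of curves, Ann. of Math. 34 (1933) 244–270.

[20] D. C. Wilson: Open mappings on manifolds and a counterexample to the Whyburn conjecture, Duke Math. J. 40 (1973) 705–716.
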